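# Multi-Drafter Speculative Decoding with Prefill Feedback: Optimal $\log^*$ Stopping Time Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding (SD) with a pool of $K$ drafters must decide which drafter to run in each round. Kim, Jung and Yun (2026) treat this choice as a bandit problem. Under stationary alignment, they bound the number of extra rounds spent on $B$ tokens by order $\sum_i \ln B/(N_{max}\Delta_i^2)$. We show that the logarithm is avoidable with one drafter and one draft per round. A drafter that is switched in must prefill the text it missed, and this pass can also score it on that text. Using these scores, we obtain regret $\sum_i g_i\log^*B+O(1)$, where $\log^*$ is the iterated logarithm and $g_i<1$ is the relative speed deficit of drafter $i$. A lower bound matches this up to an additive constant. We then remove stationarity. For arbitrary models, a second algorithm needs $O(\sqrt{K\tau^\circ}+K)$ rounds more than the $\tau^\circ$ rounds of the best drafter, and the square-root term is optimal among bounds that hold for all draft lengths.

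## 1 Introduction

A large language model produces one token per forward pass, so long outputs are slow. In speculative decoding, a small drafter proposes several tokens and the target model checks them in one pass, without changing the output distribution (Leviathan et al., 2023; Chen et al., 2023). The gain depends on how well the drafter suits the query, which makes it useful to keep several drafters and choose among them online.

Existing selection methods are of two kinds. Bandit methods run one drafter per round and learn only from its current block (Hou et al., 2025; Kim et al., 2026). In particular, Theorem 2 of Kim et al. states that MetaSD-UCB satisfies

$$
\mathrm{Reg}(\pi,B)<\sum_{i\ne i^\star}\frac{8}{N_{max}\Delta_i^2}\Big(\ln B+\ln\ln\sum_{j\ne i^\star}\Delta_j^{-2}+C'\Big)+C, \tag{1}
$$

where $N_{max}$ is the draft length and $\Delta_i$ is the gap in acceptance rate. Full-information methods avoid exploration, but they run all $K$ drafters in every round (Liu et al., 2025).

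This paper shows that one drafter per round gives nearly all the benefit of full information (Table 1). MetaSD already rebuilds a drafter's KV cache whenever it switches to that drafter. We keep the predictions from this pass, and call them *prefill feedback*.

**Table 1.** Guarantees on the number of extra rounds. The stationary column shows the leading term in $B$.

| Method | Drafters run per round | Stationary alignment | Arbitrary models |
|---|---|---|---|
| MetaSD (Kim et al., 2026) | 1 | $\sum_i 8\ln B/(N_{max}\Delta_i^2)$ | none |
| BanditSpec (Hou et al., 2025) | 1 | order $\ln B$ | needs accepted lengths fixed in advance for each round |
| HedgeSpec (Liu et al., 2025) | $K$ | bounds a per-token surrogate | bounds a per-token surrogate |
| **This paper** | 1 | $\sum_i g_i\log^*B$ | $10\sqrt{K\tau^\circ}+18K$ |

We contribute the following.

- **An iterated-logarithm bound.** Prefill-UCB replaces $\ln B$ in (1) by $\log^*B$, and replaces each coefficient by a number below one (Theorem 1).
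- **A matching lower bound.** The rate and its coefficient are optimal for policies that run one drafter per round (Theorem 2).
- **No stationarity.** Prefill-Dartboard has square-root regret on every generated text, with no dependence on the draft length (Theorems 3 and 4).

## 2 Problem statement

### 2.1 Motivation

Suppose a drafter has been idle for a thousand tokens. Before it drafts again, it must process those tokens (Kim et al., 2026, Appendix F.11). Applying its output head during this pass gives its prediction at each of the thousand positions. The target's predictions at these positions were computed during verification. One round of exploration can therefore yield a thousand alignment scores, while the block divergence (BD) reward of MetaSD uses only $N_{max}$.

### 2.2 Problem formulation

**Multi-drafter SD.** There are $K\ge2$ autoregressive drafters, and we write $N=N_{max}$. Let $p^s$ and $q_i^s$ be the next-token distributions of the target and of drafter $i$ after the generated text $x^{1:s-1}$. Under greedy decoding they are point masses.

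Round $t$ starts at some length $l$, initially $0$. The policy picks a drafter $a_t$, which proposes $N$ tokens. These are verified in order, a token $v$ being accepted with probability $\min\{1,p(v)/q(v)\}$. The first rejected token is replaced by a sample from the normalized residual $(p-q)_+$. If none is rejected, a bonus token is drawn from $p$. The length grows by $N_{acc}+1$, where $N_{acc}$ counts the accepted tokens. Let $\tau(\pi,B)$ be the number of rounds that policy $\pi$ takes to reach length at least $B$.

**Definition 1 (Stopping time regret; Kim et al., 2026).** Let $\pi^\star$ be a policy that minimizes $\mathbb E[\tau(\pi,B)]$. Then
$$\mathrm{Reg}(\pi,B)=\mathbb E[\tau(\pi,B)]-\mathbb E[\tau(\pi^\star,B)].$$

**Stationary alignment.** The alignment score of drafter $i$ at position $s$ is $\alpha_{i,s}=1-d_{TV}(p^s,q_i^s)$.

**Assumption 1.** There are $\alpha_1,\dots,\alpha_K\in[0,1]$ such that:

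- **(A1)** $\mathbb E[\alpha_{i,s}\mid\alpha_{i,1},\dots,\alpha_{i,s-1}]=\alpha_i$ for all $i$ and $s$.
- **(A2)** Given the policy's history and $a_t=i$, we have $\mathbb P(N_{acc}\ge j)=\alpha_i^j$ for $0\le j\le N$.

This is the model behind (1). Condition (A1) weakens the i.i.d. assumption of Kim et al. Condition (A2) is the acceptance law used in their Lemmas 5 and 12. For us the history includes prefill feedback, which concerns only contexts from earlier rounds. Both conditions hold when each drafter's TV distance is constant, and when the models' predictions are drawn i.i.d. across contexts (Appendix B.1).

Let $i^\star$ maximize $\alpha_i$, and set
$$
\Delta_i=\alpha_{i^\star}-\alpha_i,\qquad \mu_i=\sum_{j=0}^N\alpha_i^j,\qquad g_i=1-\frac{\mu_i}{\mu_{i^\star}}\in[0,1).
$$
Thus $\mu_i$ is the mean number of tokens per round. We assume that some gap is positive, and write $\Delta$ for the smallest positive gap. The next lemma says that each use of drafter $i$ wastes $g_i$ rounds.

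**Lemma 1.** Let $n_i$ be the number of rounds that use drafter $i$. Under (A2), every policy satisfies
$$\Big|\mathrm{Reg}(\pi,B)-\sum_i g_i\,\mathbb E[n_i]\Big|\le1 .$$

The proof is in Appendix B.1.

### 2.3 Prefill as feedback

**Definition 2 (Prefill feedback).** A round with drafter $i$ reveals the distributions of the target and of drafter $i$ at every context on which the target has been evaluated so far. No other drafter is evaluated in that round.

This includes the BD reward. Our lower bounds allow all of this information. Our algorithms use only the outcome of verification and, in a round that starts at length $l$, the pairs $(p^s,q_i^s)$ with $s\le l$. They make no more forward passes per round than MetaSD. Section 4 describes the remaining overhead.

**Closest works.** The idea of scoring drafters on verified text is due to Liu et al. (2025), who do so for every drafter after every round. Here a drafter is scored only when it drafts, so each look costs a round. Hou et al. (2025) prove a lower bound of order $\ln B$ for policies that observe only accepted tokens. Theorem 1 escapes that bound because it uses prefill feedback.

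## 3 Method

### 3.1 Algorithm

**Prefill-UCB.** A round belongs to *phase* $k$ if it starts at a length $l$ with $2^k\le l<2^{k+1}$. Define
$$\hat\alpha_i(m)=2^{-m}\sum_{s=1}^{2^m}\alpha_{i,s}.$$
One round with drafter $i$ in phase $m$ reveals $\hat\alpha_i(m)$. The exploration bonus grows with the number of phases since the drafter was last run.

> **Algorithm 1: Prefill-UCB**
>
> 1. Run one round with any drafter. Mark every level $m_i$ as undefined.
> 2. While $l<B$:
>    1. Set $k\leftarrow\lfloor\log_2l\rfloor$.
>    2. Set $I_i\leftarrow\hat\alpha_i(m_i)+\sqrt{(k-m_i)/2^{m_i}}$, or $I_i\leftarrow\infty$ if $m_i$ is undefined.
>    3. Choose $a\in\arg\max_iI_i$, breaking ties by the smallest label.
>    4. Run one round with drafter $a$, record $\hat\alpha_a(k)$, set $m_a\leftarrow k$, and update $l$.

The algorithm has no tuning parameter, and its choices do not depend on $B$.

### 3.2 Regret bounds for Prefill-UCB

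Let $\log^*x$ be the number of times $\log_2$ must be applied to $x$ to reach a value at most $1$. It is at most $5$ for $x\le2^{65536}$.

**Theorem 1 (Regret upper bound).** Let $\Lambda=4\ln K+10$. Under Assumption 1, Prefill-UCB satisfies, for all $B$ and $N$,
$$
\mathrm{Reg}(\pi,B)\le\sum_{i:\Delta_i>0}g_i\Big(\log^*B+2\log_2\frac1{\Delta_i}+6\Big)+\min\Big\{\frac{3\Lambda}{\Delta},\;4\sqrt{\Lambda B}\Big\}. \tag{2}
$$

The proof is in Appendix B.2. The idea is that a poor drafter examined at length $l$ has been measured on about $l$ positions. It is then not examined again until the length is exponential in $\Delta_i^2l$.

The part of (2) that is unbounded in $B$ is at most $(K-1)\log^*B$, however small the gaps are. The last term has the order $\ln K/\Delta$ known from full-information learning (Mourtada and Gaïffas, 2019), and it is not summed over drafters. As an example, take $N=5$ and let the $\alpha_i$ be the five mean BD rewards in Table 2 of Kim et al. The leading term of (1) is then about $198\ln B$, while the whole of (2) is below $1.01\log^*B+316$.

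For the lower bound, fix $\alpha\in(0,1)^K$ and consider the following greedy instance $\nu$. The vocabulary is $\{0,1\}$ and the target always emits $0$. At each context, drafter $i$ emits $0$ with probability $\alpha_i$. These predictions are independent and are fixed before generation. Let $\nu_i$ be the instance in which $\alpha_i$ is raised to $(1+\alpha_{i^\star})/2$. All these instances have i.i.d. scores and satisfy Assumption 1.

**Theorem 2 (Regret lower bound).** Let $\pi$ be any policy with prefill feedback.

**(a)** Suppose that the choices of $\pi$ do not depend on $B$, and that its regret on each $\nu_i$ is $O(B^{1-\varepsilon})$ for some $\varepsilon>0$. Then
$$\mathrm{Reg}_\nu(\pi,B)\ge\sum_ig_i\log^*B-O(1).$$

**(b)** Even if $\pi$ knows $B$, for a constant $c$ depending only on $\alpha$ and $N$,
$$\mathrm{Reg}_\nu(\pi,B)\ge\sum_ig_i\big(\log^*B-\log^*\mathrm{Reg}_{\nu_i}(\pi,B)\big)-c .$$

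The proof is in Appendix B.3. By (a), Prefill-UCB is optimal on $\nu$ up to an additive constant among such policies. By (b), knowing $B$ does not help: a policy with regret $O(\log^*B)$ on every instance has leading coefficient at least $\sum_ig_i$ on $\nu$.

### 3.3 Extensions

**Switching costs.** The same analysis bounds the number of switches. It also covers systems that can score a drafter without letting it draft.

**Corollary 1.** Suppose Assumption 1 holds.

1. If the best drafter is unique, Prefill-UCB makes at most $2(K-1)\log^*B+O(1)$ switches in expectation.
2. If scoring-only passes are allowed, $K\lceil\log_2B\rceil$ of them in total suffice for regret at most $\min\{3\Lambda/\Delta,4\sqrt{\Lambda B}\}$.

By comparison, full-information selection makes $K-1$ scoring-only passes in every round.

**Non-stationary environment.** Kim et al. (2026, Appendix G.6) leave context-dependent alignment to future work. We now drop Assumption 1 entirely. The benchmark is the best of the policies $\pi^i$, where $\pi^i$ always uses drafter $i$.

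Prefill feedback lets us replay how a drafter would have fared alone. Put $r_{i,s}=\min\{1,q_i^s(x^s)/p^s(x^s)\}$. When a round with drafter $a$ generates position $s$, draw $U_s$ uniformly from

- $[0,r_{a,s}]$ if the draft token was accepted,
- $(r_{a,s},1]$ if it was rejected,
- $[0,1]$ if $s$ is a bonus position.

Define
$$
f_i(l)=\min\big(\{s>l:U_s>r_{i,s}\}\cup\{l+N+1\}\big).
$$
Let $e_{i,0}=0$ and $e_{i,m+1}=f_i(e_{i,m})$, and let $C_i(l)=\#\{m\ge1:e_{i,m}\le l\}$. This is the number of rounds that drafter $i$ alone completes by length $l$ in the replay. It depends only on positions up to $l$, so a round with drafter $i$ that starts at $l$ reveals it.

Algorithm 2 adapts the shrinking dartboard of Geulen et al. (2010) to these costs. Only the active drafter's cost is ever refreshed.

> **Algorithm 2: Prefill-Dartboard**
>
> 1. Set $\gamma\leftarrow(\ln K)/\sqrt K$, and $h_i\leftarrow0$ for all $i$.
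> 2. While $l<B$:
>    1. In the first round, or if $h_a\ge\theta$, draw a new $a$ with probability proportional to $e^{-h_a}$, and set $\theta\leftarrow h_a+\mathrm{Exp}(1)$.
>    2. Run one round with drafter $a$, reaching length $l'$. Draw $U_s$ for $l<s\le l'$.
>    3. Set $h_a\leftarrow\gamma\sqrt{C_a(l)}$, and then $l\leftarrow l'$.

**Theorem 3 (Arbitrary models).** Fix any target, drafters, $N$ and $B$, and any text $x^{1:B}$ of positive probability. Let $\tau^\circ=\min_i\mathbb E[\tau(\pi^i,B)\mid x^{1:B}]$. Prefill-Dartboard satisfies
$$\mathbb E[\tau(\pi,B)\mid x^{1:B}]\le\tau^\circ+10\sqrt{K\tau^\circ}+18K .$$

**Theorem 4 (Lower bound for arbitrary models).** Let $T\ge K$, $M=\lceil\log_2T\rceil+1$, $N\ge2M$ and $B=TM+1$. For every policy with prefill feedback, there are deterministic greedy models with $\tau^\circ\le T+1$ and
$$\mathbb E[\tau(\pi,B)]\ge\tau^\circ+\sqrt{KT}/56-2 .$$

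The proofs are in Appendices B.4 and B.5.

## 4 Discussion

**Computational overhead.** Relative to MetaSD, the extra work is the computation of output distributions at prefilled positions. This happens inside an existing pass, at most once for each drafter and position. It is not free: an optimized switch can compute only keys and values (Kwon et al., 2026).

**Memory.** Under greedy decoding, the verified text is all that scoring needs from the target. Under sampling, Algorithm 2 stores two scalars per position, namely $p^s(x^s)$ and $U_s$. Algorithm 1 as written stores $p^s$. It can instead use the scores $r_{i,s}$, whose mean over $x^s\sim p^s$ is $\alpha_{i,s}$. Theorem 1 is unchanged whenever these scores satisfy (A1), as they do in both examples after Assumption 1.

## Limitations

The results count target calls, and we report no wall-clock experiments. Drafters must be autoregressive and share one draft length. Theorems 1 and 3 use different algorithms. Theorem 4 needs a draft length logarithmic in $T$, so for constant $N$ the best dependence on $K$ in Theorem 3 remains open.

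## References

- A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. 2017. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*.
- J.-Y. Audibert, S. Bubeck. 2009. Minimax policies for adversarial and stochastic bandits. *COLT*.
- P. Auer, N. Cesa-Bianchi, P. Fischer. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.
- N. Cesa-Bianchi, G. Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge University Press.
- C. Chen et al. 2023. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318.
- R. Degenne, E. Garcelon, V. Perchet. 2018. Bandits with side observations: Bounded vs. logarithmic regret. arXiv:1807.03558.
- O. Dekel, J. Ding, T. Koren, Y. Peres. 2014. Bandits with switching costs: $T^{2/3}$ regret. *STOC*.
- S. Geulen, B. Vöcking, M. Winkler. 2010. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*.
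- Y. Hou et al. 2025. BanditSpec: Adaptive speculative decoding via bandit algorithms. *ICML*. arXiv:2505.15141.
- Y. Huang et al. 2026. SP²ec: Adaptive self-speculative decoding for vision-language models. arXiv:2610.18735.
- T. Kim, H. Jung, S.-Y. Yun. 2026. Multi-drafter speculative decoding with alignment feedback. arXiv:2604.05417.
- Y. D. Kwon et al. 2026. WhiFlash: Accelerating speculative decoding with token-level cross-paradigm routing. arXiv:2606.07710.
- T. L. Lai, H. Robbins. 1985. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.
- Y. Leviathan, M. Kalman, Y. Matias. 2023. Fast inference from transformers via speculative decoding. *ICML*.
- H. Liu, J. Huang, Z. Jia, Y. Park, Y.-X. Wang. 2025. Not-a-Bandit: Provably no-regret drafter selection in speculative decoding for LLMs. arXiv:2510.20064.
- J. Mourtada, S. Gaïffas. 2019. On the optimality of the Hedge algorithm in the stochastic regime. *JMLR* 20.
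- Y. Zhao, C. Cai. 2026. Training parallel speculative draft models by directly minimizing expected decoding rounds. arXiv:2610.10411.

## A Related work

### A.1 Speculative decoding

Hou et al. (2025) and Kim et al. (2026) introduced stopping time regret for drafter selection, and Lemma 1 is a form of the decomposition used by Hou et al. Huang et al. (2026) extend the bandit analysis to wall time. Kwon et al. (2026) defer a drafter's prefill until it is switched in, but omit the predictions that we use. Our replay rests on the probability $r_{i,s}$ of acceptance given the output token. Zhao and Cai (2026) use the same quantity to evaluate round counts offline.

### A.2 Bandit algorithms

Algorithm 1 follows the optimism principle of Auer et al. (2002), with a bonus in the style of Audibert and Bubeck (2009). Theorem 2 applies a change of measure, as in Lai and Robbins (1985), at a tower of scales. Degenne et al. (2018) obtain bounded regret from free side observations, whereas every observation here costs a round. Iterated logarithms also arise in best-arm identification with few rounds of adaptivity (Agarwal et al., 2017).

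The coupling in Algorithm 2 is that of Geulen et al. (2010), and the potential in Lemma 8 is of a standard type (Cesa-Bianchi and Lugosi, 2006). The additional step is Lemma 9, which bounds the cost of sampling from outdated weights. With ordinary bandit feedback, switching costs force regret of order $T^{2/3}$ up to logarithms (Dekel et al., 2014). The hidden offset in Theorem 4 is borrowed from the two-envelope puzzle.

## B Proofs

### B.1 Basic lemmas

**Lemma 2 (Hoeffding–Azuma).** Let $X_1,\dots,X_n\in[0,1]$ satisfy $\mathbb E[X_s\mid X_1,\dots,X_{s-1}]=\mu$, and let $\bar X$ be their mean. For $x\ge0$, each of $\mathbb P(\bar X\ge\mu+x)$ and $\mathbb P(\bar X\le\mu-x)$ is at most $e^{-2nx^2}$.

**Lemma 3 (Overshoot).** Assume (A2). From any history, run rounds until at least $b\ge1$ further tokens are produced, using only drafters with $\mu_i\le\bar\mu$. The conditional expectation of $\sum_t\mu_{a_t}$ over these rounds lies in $[b,\,b+\bar\mu-1]$.

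*Proof.* There are at most $b$ rounds. By optional stopping, the expectation equals the expected number of tokens produced, which is $b$ plus the expected overshoot. Consider a round with drafter $i$ when $n\ge1$ tokens are still needed, and let $Y=N_{acc}+1$. Then
$$\mathbb E(Y-n)_+=\sum_{j=n}^N\alpha_i^j\le(\mu_i-1)\,\mathbb P(Y\ge n).$$
Exactly one round has $Y\ge n$. Summing over rounds bounds the expected overshoot by $\bar\mu-1$. ∎

**Proof of Lemma 1.** Since $1=g_i+\mu_i/\mu_{i^\star}$, Lemma 3 shows that for every policy
$$\mathbb E[\tau(\pi,B)]-\sum_ig_i\mathbb E[n_i]\in\big[B/\mu_{i^\star},\;B/\mu_{i^\star}+1\big].$$
The sum is nonnegative, and it vanishes for the policy that always uses $i^\star$. Hence $\mathbb E[\tau(\pi^\star,B)]$ lies in the same interval. ∎

We also have $\mu_{i^\star}-\mu_i=\Delta_i\sum_{a,b\ge0,\;a+b<N}\alpha_{i^\star}^a\alpha_i^b\le\Delta_i\mu_{i^\star}\mu_i$. Therefore
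$$g_i\le\mu_i\Delta_i. \tag{3}$$

**Examples for Assumption 1.** Given its context and the models, a draft token is accepted with probability $1-d_{TV}(p,q)$. This settles the case of constant TV distances.

Now suppose the tuple $(p,q_1,\dots,q_K)$ is drawn i.i.d. at each context. The verified text follows the target and meets a new context at each position, which gives (A1). A correction token differs from the rejected token, and a bonus token extends the longest context of its round. By induction, each round therefore starts at a context where neither it nor any extension has been evaluated. This gives (A2).

### B.2 Proof of Theorem 1

Only phases with $2^k<B$ occur, and all sums over $k$ are restricted to them. Call a round in phase $k$ *settled* if its drafter already has $m_a=k$. Otherwise call it a *probe*.

Each drafter is probed at most once per phase. A settled round changes no index, so all later rounds of its phase are settled and use the same drafter. We call this drafter $J_k$, when it exists.

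Define
$$D_k=\max_{0\le m\le k}\Big(\alpha_{i^\star}-\hat\alpha_{i^\star}(m)-\sqrt{(k-m)/2^m}\Big).$$

**Lemma 4.** Every drafter chosen in phase $k$ has index at least $\alpha_{i^\star}-D_k$. For $x>0$,
$$\mathbb P(D_k\ge x)\le\sum_{m=0}^ke^{-2(k-m)}\,e^{-2^{m+1}x^2}.$$

*Proof.* The chosen index is at least $I_{i^\star}$, and $I_{i^\star}\ge\alpha_{i^\star}-D_k$ whatever the level $m_{i^\star}$ is. The tail bound follows from Lemma 2, a union bound over $m$, and $(x+b)^2\ge x^2+b^2$ for $b\ge0$. ∎

**Bounding the probes.**

**Lemma 5.** If $\Delta_i>0$, the expected number of probes of drafter $i$ is at most $\log^*B+2\log_2(1/\Delta_i)+6$.

*Proof.* Let $\delta=\Delta_i/3$ and $m_0=\lceil\log_2\delta^{-2}\rceil$, so that $m_0\le2\log_2(1/\Delta_i)+4.2$. Let $k_1<k_2<\cdots$ be the phases in which $i$ is probed. The number of probes is at most one more than the number of consecutive pairs $(k_j,k_{j+1})$.

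At most $m_0$ pairs have $k_j<m_0$. For any other pair, Lemma 4 gives
$$\hat\alpha_i(k_j)+\sqrt{(k_{j+1}-k_j)/2^{k_j}}\ge\alpha_i+3\delta-D_{k_{j+1}}.$$
So one of three cases holds.

*Case 1: $\hat\alpha_i(k_j)\ge\alpha_i+\delta$.* By Lemma 2, the expected number of such pairs is at most
$$\sum_{m\ge m_0}e^{-2^{m+1}\delta^2}\le\sum_{u\ge0}e^{-2^{u+1}}<0.16 .$$

*Case 2: $D_{k_{j+1}}\ge\delta$.* Sum the bound of Lemma 4 over $k>m_0$, separating the terms with $m\ge m_0$ from those with $m<m_0$. The expected number of such pairs is at most
$$\frac{0.16}{1-e^{-2}}+\frac1{(e^2-1)^2}<0.22 .$$

*Case 3: $k_{j+1}-k_j\ge\delta^22^{k_j}$.* Then $k_{j+1}-m_0\ge2^{k_j-m_0}$. Let $t_0=0$ and $t_{n+1}=2^{t_n}$. By induction, the $n$-th pair of this kind has $k_{j+1}-m_0\ge t_n$. Hence $B>2^{t_n}=t_{n+1}$. Since $\log^*t_{n+1}=n$, there are at most $\log^*B$ such pairs.

The total is at most $1+m_0+0.38+\log^*B$. ∎

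**Bounding the settled rounds.** Let $P_k(x)$ be the probability that $J_k$ exists and $\Delta_{J_k}\ge x$.

**Lemma 6.** We have $\sum_kP_k(\Delta)\le\min\{\sqrt{2\Lambda}/\Delta,\,2\sqrt B\}$. The expected sum of $g_{a_t}$ over settled rounds is at most
$$\min\Big\{\frac{2\Lambda+\sqrt{2\Lambda}}\Delta,\;\;2\sqrt{2\Lambda B}+2\sqrt B\Big\}.$$

*Proof.* The index of $J_k$ in a settled round is $\hat\alpha_{J_k}(k)$. By Lemma 4, $\Delta_{J_k}\ge x$ implies that $\max_i(\hat\alpha_i(k)-\alpha_i)\ge x/2$ or $D_k\ge x/2$. With $v=x^2/2$, this gives
$$P_k(x)\le\min\{1,Ke^{-2^kv}\}+\sum_{m\le k}e^{-2(k-m)}e^{-2^mv}.$$
For nonincreasing $\psi\ge0$ we have $\sum_{k\ge0}2^k\psi(2^k)\le2\int_0^\infty\psi$. Apply this to the first term, and to the second after exchanging the sums:
$$F(x):=\sum_k2^kP_k(x)\le\frac2v\Big(\ln K+1+\frac1{1-2e^{-2}}\Big)\le\frac\Lambda{x^2}.$$
Also $F(x)\le2B$. By Cauchy–Schwarz,
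$$\sum_kP_k(\Delta)\le\sum_k\sqrt{P_k(\Delta)}\le\sqrt{2F(\Delta)},$$
which proves the first claim.

Condition on the history at the first settled round of phase $k$, and let $J_k=i$. At most $2^k$ further tokens end the phase. By Lemma 3, the phase has at most $2^k/\mu_i+1$ settled rounds in expectation. By (3), their expected cost is at most $2^k\Delta_i+\mathbf 1\{\Delta_i>0\}$. Summing over phases bounds the total by
$$\int_0^1F(x)\,dx+\sum_kP_k(\Delta).$$
Since $F$ is constant on $(0,\Delta]$, the integral is at most $2\Lambda/\Delta$. It is also at most $\int_0^\infty\min\{2B,\Lambda/x^2\}\,dx=2\sqrt{2\Lambda B}$. ∎

**Proof of Theorem 1.** Apply Lemma 1, and bound the probes by Lemma 5 and the settled rounds by Lemma 6. The error in Lemma 1 and the initial round add at most $2$. Since $\Lambda>12$ and $\Delta\le1$,
$$\frac{2\Lambda+\sqrt{2\Lambda}}{\Delta}+2\le\frac{3\Lambda}\Delta,\qquad 2\sqrt{2\Lambda B}+2\sqrt B+2\le4\sqrt{\Lambda B}.$$
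This gives (2). ∎

**Proof of Corollary 1.** If $i^\star$ is unique, every switch begins or ends a maximal run of one suboptimal drafter. Such a run starts with the initial round, a probe, or the first settled round of a phase. Lemmas 5 and 6 give part 1.

For part 2, replace each probe by a scoring-only pass that updates $m_a$ and $\hat\alpha_a$ without drafting. There are at most $K$ such passes in each of $\lceil\log_2B\rceil$ phases. Every round after the first is then settled, and the proof of Lemma 6 applies unchanged. ∎

### B.3 Proof of Theorem 2

Let $L_0=3$ and $L_{j+1}=2^{L_j^2}$. Then $L_{j+1}\ge2^{L_j}$ and $L_{j+1}^3\le2^{L_j^3}$, so
$$\log^*L_j=j+O(1). \tag{4}$$
Fix $i$ with $\Delta_i>0$. For $L_{j+1}\le B$, let $\mathcal E_j$ be the event that no round starting at a length in $[L_j,L_{j+1})$ uses drafter $i$.

**Change of measure.** Fix the policy's coins and the predictions of all other drafters. The run up to length $L_{j+1}$ is then a finite decision tree that queries predictions of drafter $i$. On $\mathcal E_j$, this part of the run uses drafter $i$ only within the first $L_j$ rounds. In those rounds the target is evaluated on at most $(N+1)L_j$ contexts. So every leaf in $\mathcal E_j$ is reached after at most $(N+1)L_j$ distinct queries.

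Let $\alpha'=(1+\alpha_{i^\star})/2$ and $\rho=(1-\alpha')/(1-\alpha_i)\in(0,1)$. Each answer is at least $\rho$ times as likely under $\nu_i$ as under $\nu$. Summing over leaves and averaging gives
$$\mathbb P_{\nu_i}(\mathcal E_j)\ge\rho^{(N+1)L_j}\,\mathbb P_\nu(\mathcal E_j).$$

**Cost under $\nu_i$.** At least $\lfloor(L_{j+1}-L_j)/(N+1)\rfloor$ rounds start in $[L_j,L_{j+1})$. Under $\nu_i$, every drafter other than $i$ has speed deficit at least some $g'>0$ that depends only on $\alpha$ and $N$. Write $R=\mathrm{Reg}_{\nu_i}(\pi,B)$. By Lemma 1,
$$R+1\ge g'\Big\lfloor\frac{L_{j+1}-L_j}{N+1}\Big\rfloor\,\mathbb P_{\nu_i}(\mathcal E_j).$$
Since $\rho^{-(N+1)L_j}=2^{O(L_j)}=L_{j+1}^{o(1)}$, we obtain
$$\mathbb P_\nu(\mathcal E_j)\le(R+1)\,L_{j+1}^{-1+o(1)}\qquad(j\to\infty), \tag{5}$$
where the $o(1)$ depends only on $\alpha$ and $N$.

**Part (a).** Here $\mathbb P_\nu(\mathcal E_j)$ is the same for all $B\ge L_{j+1}$. Apply (5) with $B=L_{j+1}$ to get $\mathbb P_\nu(\mathcal E_j)\le L_{j+1}^{-\varepsilon+o(1)}$, which is summable. The intervals are disjoint, so by (4),
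$$\mathbb E_\nu[n_i]\ge\sum_{j:\,L_{j+1}\le B}\big(1-\mathbb P_\nu(\mathcal E_j)\big)\ge\log^*B-O(1).$$

**Part (b).** Use only those $j$ with $R\le L_j$ and $L_{j+1}\le B$. By (4), there are at least $\log^*B-\log^*R-O(1)$ of them. For these $j$, (5) gives $\mathbb P_\nu(\mathcal E_j)\le(L_j+1)L_{j+1}^{-1+o(1)}$, whose sum is bounded in terms of $\alpha$ and $N$. Thus $\mathbb E_\nu[n_i]\ge\log^*B-\log^*R-O(1)$.

In both parts, Lemma 1 completes the proof. ∎

### B.4 Proof of Theorem 3

**Lemma 7 (Replay).** Under Algorithm 2 and under each $\pi^i$, the text follows the target model and the $U_s$ are i.i.d. uniform and independent of the text. The sequence $(x^s,U_s)_s$ is independent of the coins used to select drafters. Almost surely, a round with drafter $i$ that starts at $l$ ends at $f_i(l)$. Moreover,
$$C_i(f_i(l))\ge C_i(l)+1,\qquad C_i(B)\le\tau(\pi^i,B). \tag{6}$$

*Proof.* Reveal drafting and verification one position at a time, conditioning on the past and on all selection coins. At a draft position with drafter $i$, token $v$ is output by acceptance with probability $\min\{p(v),q_i(v)\}$, and by correction with probability $(p(v)-q_i(v))_+$. So the token has law $p^s$, and given the token, acceptance has probability $r_{i,s}$.

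Hence $(x^s,U_s)$ has conditional law $p^s\otimes\mathrm{Unif}[0,1]$, whichever drafter is used. Acceptance is the event $U_s\le r_{i,s}$. The same law holds at a bonus position. This proves the distributional claims and the formula for the end of a round.

The map $f_i$ is nondecreasing. If $C_i(l)=m$, then $e_{i,m}\le l$, so $e_{i,m+1}\le f_i(l)$. This is the first inequality in (6). The second holds because $\tau(\pi^i,B)=\min\{m:e_{i,m}\ge B\}$. ∎

From now on, condition on $(x^s,U_s)_s$, so that every $C_i$ is deterministic. Extend $C_i$ to real arguments by linear interpolation. Let $i^\circ$ attain $\sigma=\min_i\tau(\pi^i,B)$, and put $y=\gamma\sqrt\sigma$.

**Darts.** Draw i.i.d. *darts* $(i_j,\theta_j)$ for $j\ge1$, with $i_j$ uniform on $[K]$ and $\theta_j$ an independent $\mathrm{Exp}(1)$ variable. Algorithm 2 can be realized by always using the first dart with $\theta_j>h_{i_j}$. Indeed, the $h_i$ never decrease, so a dart that has been passed never qualifies again. The next qualifying dart has drafter $i$ with probability proportional to $e^{-h_i}$. By memorylessness, its excess over $h_i$ is $\mathrm{Exp}(1)$, given the past and $i$.

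Call dart $j$ *alive at* $s\in[0,B]$ if $\theta_j>\gamma\sqrt{C_{i_j}(s)}$. Let $\kappa(s)$ be the first dart alive at $s$. The function $\kappa$ is nondecreasing. Let $V$ be the number of values it takes, let $A$ be the number of darts the algorithm uses, and set
$$Z=\int_0^BC'_{i_{\kappa(s)}}(s)\,ds .$$
We claim that
$$\tau(\pi,B)\le Z+V+A. \tag{7}$$

If a round starts at $l$ with a dart that is not alive at $l$, that dart is dropped after the round. There are at most $A$ such rounds.

Otherwise the dart is $\kappa(l)$, because every earlier dart $j$ has $\theta_j\le h_{i_j}\le\gamma\sqrt{C_{i_j}(l)}$. The rounds of this kind that use a given dart $j$ are consecutive. Say they start at $l_1<\dots<l_n$. Then $\kappa=j$ on $[l_1,l_n]$, and (6) gives $n\le1+C_{i_j}(l_n)-C_{i_j}(l_1)$. Summing over darts bounds these rounds by $V+Z$, which proves (7).

**Lemma 8.** $\mathbb E[Z]\le\sigma+6\sqrt{K\sigma}+9K$.

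*Proof.* Let $w(c)=e^{-\gamma\sqrt c}$ and
$$G(c)=\int_c^\infty w=\frac2{\gamma^2}(1+\gamma\sqrt c)\,e^{-\gamma\sqrt c}.$$
Define $\Psi(s)$ by $G(\Psi(s))=\frac1K\sum_iG(C_i(s))$. Then $\Psi$ is continuous and piecewise $C^1$, with $\Psi(0)=0$ and
$$w(\Psi)\Psi'=\frac1K\sum_iw(C_i)C_i'\ge0 .$$
The derivative of $w\circ G^{-1}$ at $G(c)$ is $\gamma/(2\sqrt c)$, which increases with $G(c)$. So $w\circ G^{-1}$ is convex, and Jensen's inequality gives $\frac1K\sum_iw(C_i)\ge w(\Psi)$.

The drafter of $\kappa(s)$ is $i$ with probability proportional to $w(C_i(s))$. Therefore
$$\mathbb E[Z]=\int_0^B\frac{\sum_iw(C_i)C_i'}{\sum_iw(C_i)}\,ds\le\int_0^B\Psi'\,ds=\Psi(B).$$
By (6), $G(\Psi(B))\ge G(\sigma)/K$. On the other hand, $1+3\ln K\le K^2$ for $K\ge2$, so
$$G\big((\sqrt\sigma+3\sqrt K)^2\big)\le G(\sigma)\,\frac{1+3\ln K}{K^3}\le\frac{G(\sigma)}K .$$
As $G$ is decreasing, $\Psi(B)\le(\sqrt\sigma+3\sqrt K)^2$. ∎

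**Lemma 9.** Let $H=1+\ln K+y$. Then $\mathbb E[V]\le H$ and
$$\mathbb E[A]\le\sqrt K\,H+K+\frac{2KH}{\ln K}.$$

*Proof.* Let $W$ be the probability that a dart is alive at $B$. By (6), $W\ge e^{-y}/K$. Suppose $j\ne\kappa(B)$ is a value of $\kappa$. Then none of the first $j$ darts is alive at $B$, and dart $j$ dies strictly last among them. By exchangeability, this has probability at most $(1-W)^j/j$. Summing over $j$ gives $\mathbb E[V]\le1+\ln(1/W)\le H$.

Next, consider a dart with drafter $i$ that is first used in a round starting at $l$. Call it *near* if $\gamma\sqrt{C_i(l)}-h_i\le\frac12\ln K$ just before that round, and *far* otherwise.

*Near darts.* Given the past and its drafter, a near dart is alive at $l$ with probability at least $K^{-1/2}$. In that case it equals $\kappa(l)$. Hence the expected number of near darts is at most $\sqrt K\,\mathbb E[V]$.

*Far darts.* Let $j^\circ$ be the first dart with $i_j=i^\circ$ and $\theta_j>y$. The algorithm never passes this dart. Let $\Theta=\max_{j\le j^\circ}\theta_j$. A far dart with drafter $i$ is chosen while $h_i<\Theta$, and its first round raises $h_i$ by more than $\frac12\ln K$. So there are at most $K(1+2\Theta/\ln K)$ far darts.

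It remains to bound $\mathbb E[\Theta]$. Let $n$ be the number of darts up to $j^\circ$ with $\theta_j>y$. It is geometric with mean $K$. The excesses $\theta_j-y$ of these darts are i.i.d. $\mathrm{Exp}(1)$ and independent of $n$. The maximum of $n$ such variables has mean at most $1+\ln n$. By Jensen's inequality, $\mathbb E[\Theta]\le y+1+\ln K=H$. ∎

**Proof of Theorem 3.** We have $H/\ln K\le\sqrt{\sigma/K}+2.5$ and $(1+\sqrt K)\ln K\le3K/e<1.2K$. Lemma 9 therefore gives
$$\mathbb E[V+A]\le K+3.2K\big(\sqrt{\sigma/K}+2.5\big)=3.2\sqrt{K\sigma}+9K .$$
By (7) and Lemma 8, the expected number of rounds given $(x^s,U_s)_s$ is at most $\sigma+10\sqrt{K\sigma}+18K$. This expression is concave and increasing in $\sigma$, and $\mathbb E[\sigma\mid x^{1:B}]\le\tau^\circ$. Averaging given $x^{1:B}$ completes the proof. ∎

### B.5 Proof of Theorem 4

The target always emits $0$, and every drafter emits $0$ at contexts that contain a $1$. Drafter $i$ *errs at* position $s$ if it emits $1$ after $s-1$ zeros. A round with drafter $i$ that ends at $l'$ reveals only the errors of $i$ up to $l'$. It suffices to prove the bound on average over a random choice of errors.

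**Base instance.** Split the first $TM$ positions into $T$ blocks of length $M$. For each block $b$, draw $z_b\in\{1,\dots,M-1\}$ with $\mathbb P(z_b=z)\propto2^{-z}$, and draw fair bits $\xi_{i,b}$, all independently. Drafter $i$ errs exactly once in block $b$, at offset $z_b+\xi_{i,b}$. There are no later errors.

Since $N\ge2M$, every round except the last ends at an error. Each drafter alone takes $T+1$ rounds. Under any policy, one or two rounds end in each block. So $\tau(\pi,B)=T+1+X$, where $X$ counts the blocks in which two rounds end.

**Switches cost rounds.** Suppose the first round that ends in block $b$ uses drafter $a$. The next choice $a'$ depends on block $b$ only through $e=z_b+\xi_{a,b}$. If $e<M$, then $\xi_{a,b}=0$ with conditional probability at least $1/3$. If also $a'\ne a$, then $\xi_{a',b}=1$ independently with probability $1/2$. When both occur, a second round ends in block $b$.

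Moreover, $\mathbb P(e=M)\le2^{-(M-1)}\le1/T$. Let $S_1$ count the switches made right after the first round ending in a block. We have shown that $\mathbb E[X]\ge(\mathbb E[S_1]-1)/6$. The total number $S$ of switches is at most $S_1+X$, so
$$\mathbb E[S]\le7\,\mathbb E[X]+1. \tag{8}$$

Let $m=\lfloor\sqrt{KT}\rfloor\le T$ and $J=\lfloor T/m\rfloor\ge\frac12\sqrt{T/K}$.

**Case 1: $\mathbb E[S]>JK/4$.** By (8), $\mathbb E[X]\ge\sqrt{KT}/56-1/7$. The base instance proves the theorem.

**Case 2: $\mathbb E[S]\le JK/4$.** Group the first $Jm$ blocks into $J$ windows of $m$ consecutive blocks. Let $\mathcal A_v$ be the set of drafters used in rounds that end in window $v$. Then $\sum_v|\mathcal A_v|\le J+S$, whose expectation is at most $3JK/4$. So there are $v$ and $i$ with $\mathbb P(i\notin\mathcal A_v)\ge1/4$.

Let $u$ be the number of blocks before window $v$. Modify the instance by deleting all errors of drafter $i$ after block $u$, and put
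$$Q=u+\frac{B-uM}{N+1}.$$
Drafter $i$ alone reaches length at least $(u-1)M$ in $u$ rounds, and then gains $N+1$ tokens per round. Hence $\tau^\circ\le Q+3/2$. The other drafters are unchanged, so also $\tau^\circ\le T+1$.

Every run on the modified instance ends a round in each of the first $u$ blocks, so it takes at least $Q$ rounds. Couple the base run and the modified run through the same randomness. On the event $i\notin\mathcal A_v$, they agree through the last round of the base run that ends in window $v$. The modified run then takes at least
$$u+m+\frac{B-(u+m)M}{N+1}\ge Q+\frac m2$$
rounds. Its expected excess over $\tau^\circ$ is therefore at least $m/8-3/2\ge\sqrt{KT}/56-2$. ∎
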